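# How Much Padding Do Transformers Need? Between the Size of a Circuit and Its Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-precision transformers with polynomial padding recognize exactly $\mathsf{AC}^0$, but this equivalence says neither how much padding a language needs nor how much of it width can replace. The known simulation of a size-$S$ circuit uses about $S$ padding symbols. Circuit lower bounds certify only about $\sqrt S$, because attention performs quadratically many operations. We show that both ends of this gap are attained. For every polynomial $S$ and $\varepsilon>0$, we give an explicit language with uniform constant-depth circuits of size $S$ for which padded length times width must be at least $S^{1-\varepsilon}$. The bound is unconditional, covers unmasked softmax and average hard attention up to depth $o(\log N/\log\log N)$, and is tight for every division of resources between padding and width. We also give a language that needs circuits of size $S^{1-\varepsilon}$ but only $\sqrt S$ padding at logarithmic width. Every behavior between the two occurs, which determines the possible relations between the exponents of padding and circuit size.

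## 1 Introduction

Boolean circuits are the usual yardstick for what transformers can compute, and padding (Pfau et al., 2024) makes the comparison exact. With polynomially many filler symbols, constant-depth transformers recognize $\mathsf{AC}^0$ at constant precision and $\mathsf{TC}^0$ at logarithmic precision (London & Kanade, 2025; Merrill & Sabharwal, 2025). Svete et al. (2026) show that these equivalences survive changes of attention type and width. They leave two quantitative questions open. How little padding do specific problems need, compared with what the circuit simulation spends? And how far can polynomial width take the place of padding?

We answer both questions for constant precision. The relevant resource is $TD$, where $T$ is the padded input length and $D$ is the width. Up to a constant factor, this is the per-symbol *volume* of Svete et al. summed over all positions, so we call it the **total volume**.

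Earlier methods leave a quadratic gap. London & Kanade simulate a circuit of size $S$ with $O(S)$ padding at logarithmic width. In the other direction, a transformer has circuits of size about $(TD)^2$, so circuit lower bounds for explicit problems (Rossman, 2008; Amano, 2010) carry over with a square-root loss. Lee et al. (2026) use a transfer of this kind to show that unpadded models cannot detect large cliques. Counting parameters gives better bounds at small width, but only for non-uniform languages. The communication argument of Chen et al. (2024) tolerates higher precision, but requires causal masking and gives sublinear bounds on width.

| Language of circuit size about $S$ | Necessary total volume | Sufficient total volume |
|---|---|---|
| Any (earlier methods) | $S^{1/2-\varepsilon}$ | $O(S\log N)$ |
| $\mathrm{Chase}$ (Theorem 1) | $S^{1-\varepsilon}$ | $S$, however it is divided |
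| $\mathrm{List}$ (Theorem 8) | $S^{1/2-\varepsilon}$ | $O(S^{1/2}\log N)$ |

*Table 1. Total volume of constant-precision, constant-depth transformers on inputs of length $N$, for polynomial $S\ge N^2$ and at least logarithmic width.*

Our results are summarized in Table 1.

1. **The circuit simulation is essentially optimal.** An explicit uniform language with circuits of size $S$ needs total volume $S^{1-\varepsilon}$. For this language, width replaces padding at a rate of one to one and no better.

2. **Saturation can save a square root.** For a second language, overflow in the attention sum lets every query search $\sqrt S$ candidates. Hence no argument that uses only a circuit-size lower bound could prove the first result.

3. **Everything in between occurs.** If a language has padding exponent $\pi$ and circuit-size exponent $\sigma$, then $\pi\le\sigma\le2\pi$. Uniform languages are dense in this region.

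The lower bound builds on Rossman's method of planting a witness and tracking which gates notice it (Rossman, 2008). It also borrows the use of join trees and conditional counting from his pathset framework for formulas (Rossman, 2018; 2024). Those works bound the *size* of a circuit or formula. We need to bound the number of *reused* values in a computation whose size may far exceed the optimum. The problem $\mathrm{Chase}$ and the staircase argument of §3.2 are designed for this purpose.

## 2 Preliminaries

We use the model of London & Kanade (2025) and Svete et al. (2026). We write $[r]=\{1,\dots,r\}$ and $\mathbb Z_r=\{0,\dots,r-1\}$, the latter regarded as a set of integers.

**Fixed-point arithmetic.** Fix a constant precision $b$, and let $\eta=2^{-b}$ and $B=2^b-\eta$. Scalars lie in the set $\mathbb F$ of multiples of $\eta$ in $[-B,B]$. Every operation is rounded to the nearest element of $\mathbb F$. Sums are evaluated from left to right, so the running sum **saturates** at $\pm B$.

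**Padded transformers.** An input in $\{0,1\}^N$ is followed by $P$ padding symbols, giving $T=N+P$ positions. Each position starts with a vector in $\mathbb F^D$, the sum of a symbol embedding and a positional encoding (PE).

A layer computes queries, keys and values by linear maps, and then scores $s_{ij}=\langle\mathbf q_i,\mathbf k_j\rangle$. Softmax attention sets $e_{ij}=\exp(s_{ij}/\tau)$ for a temperature $\tau$. Average hard attention sets $e_{ij}=1$ if $j$ maximizes $s_{ij}$, and $e_{ij}=0$ otherwise. In both cases the output is
$$\sum_j (e_{ij}/Z_i)\,\mathbf v_j,\qquad Z_i=\sum_j e_{ij},$$
with all operations in fixed point. Attention is followed by a position-wise ReLU network (MLP) of constant depth and width $O(D)$. Both sublayers have residual connections. A linear classifier at the last position gives the answer.

**Depth** is the number of layers executed, so it includes loop iterations. A family is **$\mathsf L$-uniform** if its parameters and PEs are computable in logarithmic space.

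All results hold for both attention types. The lower bounds allow non-uniform parameters and PEs, any temperature, any fixed mask, layer normalization, and constantly many heads. The constructions are $\mathsf L$-uniform and use one unmasked head with $\tau=1$. Like the constant-precision constructions of Svete et al., they omit layer normalization.

**Circuits.** Circuits have NOT gates and unbounded fan-in AND and OR gates. Their **size** is the number of wires. A family is **$\mathsf{FO}$-uniform** if its wiring is first-order definable with $+$ and $\times$.

## 3 Some Languages Need Total Volume Equal to Their Circuit Size

All proofs are in Appendix B.

**Theorem 1.** *Let $s\ge1$ be rational and $\varepsilon>0$. There is a language $\mathcal L$ with $\mathsf{FO}$-uniform constant-depth circuits of size $O(N^s)$ such that the following hold.*

*(a) Every constant-precision transformer family of depth $o(\log N/\log\log N)$ that recognizes $\mathcal L$ satisfies $(N+P)\,D\ge N^{s-\varepsilon}$ for all large $N$.*

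*(b) There is a constant $c$ with the following property. For all polynomially bounded, logspace-computable $P$ and $D$ with $D\ge c\log N$ and $(N+P)\,D\ge N^s$, an $\mathsf L$-uniform constant-precision constant-depth family with padding $P$ and width $D$ recognizes $\mathcal L$.*

### 3.1 The Problem and the Model of Memory

**Intuition: chasing polynomials.** Start with an integer polynomial of degree less than $k$. At step $t$, evaluate it at $t$, look up the result in the $t$-th input table, and append the entry as a new leading coefficient. Every entry also carries a flag, and a nonzero flag ends the chase. The question is whether some starting polynomial survives all the steps.

**Definition.** Fix constants $k\ge2$ and $\ell$, and let $C=(k+\ell)\ell^{k+\ell}$. Let $n$ be a power of two, $q\in\{1,n\}$, and $\varphi=\lceil (k+1)\log_2 n/\ell\rceil$. An instance $X$ consists of $\ell$ tables with cells indexed by $\mathbb Z_{Cn}$. Each cell holds, in binary, a value in $\mathbb Z_q$ and a flag in $\{0,1\}^\varphi$. A **candidate** is a pair $u=(x,z)\in\mathbb Z_n^k\times\mathbb Z_q^\ell$. Its addresses are
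$$a_t(u)=\sum_{i=1}^{k}x_i\,t^{i-1}+\sum_{j=1}^{t-1}z_j\,t^{k+j-1}\in\mathbb Z_{Cn}\qquad(t\in[\ell]).\tag{1}$$
It is a **witness** if, for every $t$, cell $a_t(u)$ of table $t$ holds $(z_t,0^\varphi)$. The problem of deciding whether a witness exists is called $\mathrm{Chase}$ when $q=n$ and $\mathrm{List}$ when $q=1$.

Instances have $\Theta(n\log n)$ bits. Running all $n^k$ chases in parallel gives constant-depth circuits of size $n^{k+1}\operatorname{polylog}n$. The language in Theorem 1 is $\mathrm{Chase}$ on a prefix of the input, with $k$ large and $n$ close to $N^{s/k}$.

A transformer computes $T^2$ scores per layer but keeps only $O(TD)$ scalars. The following model records this distinction.

**Definition.** A **network** is a directed acyclic graph whose nodes carry values of $O(1)$ bits. A source is an input bit or a constant. Every other node is an arbitrary function of its one or two children. Some nodes, including the sources and the output, are **stored**, and every other node has fan-out one. Each stored non-source node is thus the root of a tree whose leaves are references to earlier stored nodes.

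A family of networks is **shallow** if these trees have height $O(\log n)$ and all nodes, as functions of the input, have circuits of size $n^{O(1)}$ and depth $o(\log n/\log\log n)$.

**Lemma 2.** *A constant-precision transformer of depth $L=o(\log n/\log\log n)$ with $TD\le n^{O(1)}$ is computed by a shallow network with $O(L(TD)^2)$ nodes, of which $O(LTD)$ are stored.*

Theorem 1(a) then follows from a statement that does not mention attention. Given $k\ge2$ and an integer $K\ge1$, set
$$g=K+k+3,\qquad m=k+3g^3,\qquad \ell=4(k+1)m.\tag{2}$$

**Theorem 3.** *A shallow family of networks with $O(n^K)$ nodes, of which $O(n^{k-1})$ are stored, fails to compute $\mathrm{Chase}$ for all large $n$.*

The exponent $K$ is arbitrary. Thus a suitable choice of $\ell$ prevents any prescribed polynomial amount of computation from making up for missing memory.

### 3.2 The Lower Bound

An **edit** is a pair consisting of a cell and a new content for it. For a set $A$ of edits in distinct cells, $X[A]$ denotes the edited instance. A function $f$ is **fully sensitive** to $A$ at $X$ if for every $\alpha\in A$ there is $A'\subseteq A\setminus\{\alpha\}$ with $f(X[A'])\ne f(X[A'\cup\{\alpha\}])$.

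Let $\alpha_t(u)$ be the edit that writes $(z_t,0^\varphi)$ into cell $a_t(u)$ of table $t$. For $H\subseteq[\ell]$, let $\alpha_H(u)=\{\alpha_t(u):t\in H\}$. Applying all $\ell$ edits plants $u$ as a witness. For a node $\nu$, we call $(\nu,H)$ **active** if $\nu$ is fully sensitive to $\alpha_H(u)$ at $X$.

We draw $X$ and $u$ uniformly and independently. A correct output must notice at least $k$ of the planted edits. We show in four steps that no stored node does.

**Step 1: Shallow functions notice few sets of edits.** Let $\Lambda=q2^\varphi$ be the number of possible contents of a cell. Call $X$ **typical** if the following holds for every node $\nu$, every set $A_0$ of at most $\ell$ edits, and every $j\le\ell$: there are at most $\Lambda^jn^{1/g}$ sets $A_1$ of $j$ further edits such that $\nu$ is fully sensitive to $A_0\cup A_1$ at $X$.

**Lemma 4.** *For a shallow family with polynomially many nodes, $X$ is typical with probability $1-o(1)$.*

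Informally, once we have paid to describe the contents of the edits that a node notices, their addresses are almost free.

**Step 2: A node rarely notices a medium-sized set.** Any $k$ addresses reveal the starting polynomial, which gives the following bound.

**Lemma 5.** *Let $X$ be typical. For every node $\nu$ and every $H$ with $k\le|H|\le m$, the pair $(\nu,H)$ is active with probability $O(n^{1/2-k})$ over $u$.*

This permits a union bound over the stored nodes, but not over all nodes. A stored node could therefore still jump from small sets to a set larger than $m$ inside its own tree. The last two steps exclude this.

**Step 3: A jump leaves a staircase along one path.** For sets of integers, $Y<E$ means $\max Y<\min E$. A **staircase of weight $g$** is a sequence $(H_i,Y_i,E_i)_{i\in[r]}$ with $|Y_i|=|E_i|\ge1$ and $\sum_i|Y_i|=g$ such that
$$Y_1<E_1<\dots<Y_r<E_r,\qquad E_i\subseteq H_i,\qquad Y_i\cap(H_1\cup\dots\cup H_i)=\emptyset.$$
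Thus $H_i$ contains the steps $E_i$ of the chase while skipping the earlier steps $Y_i$.

**Lemma 6.** *Label a finite rooted tree with subsets of $[\ell]$ so that each internal label is the union of its children's labels. Suppose that every leaf label has fewer than $k$ elements and the root label has at least $m$. Then there are a root-to-leaf path and a staircase of weight $g$ in $[\ell]$ whose sets $H_i$ label children of nodes on that path.*

**Step 4: Staircases are rare.** By (1), the addresses at the steps $E_i$ reveal the skipped values at the steps $Y_i$. Each unit of weight therefore saves a factor of $n$.

**Lemma 7.** *Let $q=n$ and let $X$ be typical. Fix nodes $\nu_1,\dots,\nu_r$ and a staircase $(H_i,Y_i,E_i)_{i\in[r]}$ of weight $g$ in $[\ell]$. The probability over $u$ that all pairs $(\nu_i,H_i)$ are active is $O(n^{k+2-g})$.*

The nodes supplied by Lemma 6 lie along a single path. There are only $n^K\operatorname{polylog}n$ ways to choose them, rather than $n^{Kg}$, so a union bound proves Theorem 3.

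## 4 Saturating Attention Can Save a Square Root

The problem $\mathrm{List}$ asks whether some polynomial of degree less than $k$ passes through an allowed point in each of $\ell$ columns. It is an integer variant of the problem of Andreev (1985). Its addresses do not depend on table entries, and this makes it much easier for transformers than for circuits.

**Theorem 8.** *Let $s\ge1$ be rational and $\varepsilon>0$. There is a language with $\mathsf{FO}$-uniform constant-depth circuits of size $O(N^s)$ such that:*

*(a) all of its constant-depth circuits have size at least $N^{s-\varepsilon}$ for large $N$;*

*(b) it is recognized by an $\mathsf L$-uniform constant-precision constant-depth family with $D=O(\log N)$ and $N+P\le\max\{N,N^{s/2}\}$.*

At $s=2$, an *unpadded* transformer recognizes a language that needs nearly quadratic constant-depth circuits. Part (a) uses only Steps 1 and 2 above, following Rossman (2008).

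**Lemma 9.** *With $\ell$ as in (2), constant-depth circuits of size $O(n^{k-1})$ fail to compute $\mathrm{List}$ for all large $n$.*

**Intuition: a running maximum inside the attention sum.** Split $x$ into halves $x'$ and $x''$. Give each $x'$ a query and each $x''$ a block of keys. The query selects from each block the $\ell$ cells tested by $(x',x'')$. An exact sum would mix the results of all blocks. A saturating sum can separate them: if it stands $c$ units above $-B$, then subtracting and re-adding $c'$ units leaves it $\max\{c,c'\}$ units above $-B$. One attention layer thus maximizes over all $x''$, for every $x'$ at once.

**Lemma 10.** *For even $k$, $\mathrm{List}$ is computed by $\mathsf L$-uniform constant-precision constant-depth transformers of width $O(\log n)$ with $O(n^{k/2+1})$ positions.*

## 5 The Padding Exponent Lies Anywhere Between Half and All of the Size Exponent

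For $\mathcal L\in\mathsf{AC}^0$, let $\sigma(\mathcal L)$ be the infimum of the $s\ge1$ for which $\mathcal L$ has constant-depth circuits of size $O(N^s)$. Let $\pi(\mathcal L)$ be the infimum of the $p\ge1$ for which $\mathcal L$ has constant-precision constant-depth transformers of width $O(\log N)$ with $N+P=O(N^p)$. Combining the two problems gives the complete picture.

**Theorem 11.** *The closure of $\{(\pi(\mathcal L),\sigma(\mathcal L)):\mathcal L\in\mathsf{AC}^0\}$ is*
$$\{(p,s):1\le p\le s\le2p\}.$$
*The closure is the same if $\mathcal L$ ranges only over $\mathsf{FO}$-uniform $\mathsf{AC}^0$.*

## 6 Discussion

**Width and padding.** Svete et al. find that extra width does not matter when the degree of the padding polynomial is unrestricted. Theorem 1 describes a fixed budget: the requirement for $\mathrm{Chase}$ is on the product $TD$. In particular, an unpadded model needs width $N^{s-1-\varepsilon}$, and for $s>1$ width $N^{s-1}$ suffices. The constant-precision half of the conjecture in their §6, that unpadded logarithmic-width models miss part of uniform $\mathsf{AC}^0$, already follows from Rossman's clique bound. Theorem 1 gives the optimal exponent at every polynomial width and padding.

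**Other attention mechanisms.** Lemma 2 uses little about attention. For example, attending to tuples of positions of a fixed arity only increases $K$ in Theorem 3. Theorem 1(a) therefore holds for such models as well, with a language that depends on the arity.

**Precision and looping.** Our lower bounds do not cover logarithmic precision or $\Theta(\log N)$ loops. Since transformers simulate circuits with one position per wire, the first extension would give $N^{1+\Omega(1)}$ wire lower bounds against threshold circuits of every constant depth, a well-known barrier (Chen & Tell, 2019). The second would give superlinear lower bounds against logarithmic-depth circuits.

**The role of arithmetic.** The construction behind Theorem 8 relies on left-to-right summation with saturation. Theorem 1(a) needs only that the effect of a run of consecutive summands has a constant-size description computable in $\mathsf{AC}^0$. Both results are asymptotic, and we have not optimized their constants.

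## 7 Conclusion

At constant precision, both simulations between padded transformers and $\mathsf{AC}^0$ circuits have optimal exponents. Some explicit languages need a stored scalar for nearly every wire, whether that memory comes from padding or from width. Others put nearly all of attention's quadratically many operations to use.

## A Theoretical Gadgets

### A.1 Random Restrictions

Let $\rho\sim\mathcal R_\theta$ leave each variable free with probability $\theta$ and otherwise fix it to a uniform bit. Let $\mathrm{DT}$ denote decision-tree depth.

**Fact A.1** (Harsha et al., 2023, Thm. 1.1; see also Rossman, 2019). *If $f$ has an AND-OR formula of depth $d+1$ and size $S$, then for all $\theta\in[0,1]$ and integers $h\ge0$,*
$$\Pr_{\rho\sim\mathcal R_\theta}[\mathrm{DT}(f|_\rho)\ge h]\le(\theta\lambda)^h,\qquad\text{where }\lambda=O\big(32^d(1+(\log S)/d)^d\big).$$

A circuit of size $n^{O(1)}$ and depth $d$ unfolds into a formula of size $n^{O(d)}$. For $d=o(\log n/\log\log n)$, we may therefore take $1\le\lambda\le n^{o(1)}$.

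### A.2 Saturating Sums

**Fact A.2** (Li et al., 2024; London & Kanade, 2025). *At constant precision, the left-to-right rounded sum of $r$ scalars has constant-depth circuits of size $r^{O(1)}$.*

A summand $y$ acts on the running sum by the map $x\mapsto\operatorname{round}(x+y)$. These maps generate a finite monoid $\mathcal M$ of functions $\mathbb F\to\mathbb F$. A sum is the composition of its summands' maps, evaluated at $0$. Composition is associative even though rounded addition is not. The next lemma is standard (cf. Chandra et al., 1985).

**Lemma A.3.** *For every $\varepsilon>0$, the product of $r$ elements of $\mathcal M$ has constant-depth circuits of size $O(r^{1+\varepsilon})$.*

*Proof.* Write each element as a composition of a fixed number of additions, and apply Fact A.2 from each starting value in $\mathbb F$. This gives size $O(r^c)$ for a constant $c$. Now multiply along a tree of arity $\lceil r^{\varepsilon/c}\rceil$. The tree has constant height and $O(r)$ nodes, each of cost $O(r^\varepsilon)$. ∎

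### A.3 Lookups

The constructions use $b\ge2$ and write each result into fresh coordinates.

An MLP can test whether a nonnegative scalar $y$ is at least $c\eta$, for an integer $c$ with $\eta\le c\eta\le B$. It computes $\mathrm{ReLU}(y-(c-1)\eta)-\mathrm{ReLU}(y-c\eta)\in\{0,\eta\}$ and then multiplies by $2^{b-1}$ and by $2$. A saturating sum of bits is positive exactly when one of them is $1$. Hence MLPs evaluate constant-depth circuits using $O(1)$ coordinates per gate.

The following is a form of the addressing gadget of Li et al. (2024) and London & Kanade (2025).

**Lemma A.4.** *Suppose the PEs give each position a query name and a key name of $O(\log N)$ bits, and every query name occurs as a key name. One layer can compute, at every position, the coordinatewise OR of a designated bit vector over the positions whose key name equals its query name.*

*Proof.* For query name $y$ use the query $(y,\mathbf 1-y)$. For key name $y'$ use the key $-B(\mathbf 1-y',y')$. Every term of the score is $0$ or $-B$, so the score is $0$ if $y=y'$ and $-B$ otherwise. Since $\exp(-B)$ rounds to $0$, both attention types make $e_{ij}$ the indicator of a match. We have $1\le Z_i\le B$, so each match has weight at least $\eta$. Each output coordinate is thus at least $\eta$ if the OR is $1$, and is $0$ otherwise. The MLP thresholds it. ∎

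We call this a **lookup**. Positions that take no part in it can share a dummy name and discard the result using a PE flag.

London & Kanade's circuit simulation consists of two lookups per level of the circuit. A position for each wire fetches the value of its source, and a position for each gate takes the OR of its wires. Negations, and hence AND gates, are handled by the MLP. Input positions can also play these roles, in separate coordinates. A circuit of polynomial size $S$ thus needs $\max\{N,O(S)\}$ positions at width $O(\log N)$.

## B Proofs

### B.1 Proofs of the Lower Bound for Networks

By the choice of $\varphi$ and (2),
$$n^{k+1}\le2^{\varphi\ell}=O(n^{k+1}),\qquad 2^{\varphi m}=O(n^{1/4}),\qquad 1/g\le1/4.\tag{3}$$

**Proof of Lemma 2.** For each layer and position, store the following $O(D)$ scalars:

- the residual stream, query, key, value and attention output;
- the units of the MLP;
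- the maximum score and the normalizer $Z_i$;
- the means, variances and outputs of layer normalization.

Also store the classifier's output. Parameters, temperatures and masks are built into the node functions.

Compute every sum by a balanced binary tree of products in $\mathcal M$, and every maximum by a balanced tree of maxima. Scores are not stored: each use of $s_{ij}$ gets a private tree with $O(D)$ nodes.

The largest trees belong to the maximum score, the normalizer, and the coordinates of the attention output. Each combines $T$ terms, and each term is a function of one score and $O(1)$ stored scalars. Every tree therefore has $O(TD)$ nodes and height $O(\log n)$, which gives the stated counts.

Maxima over $\mathbb F$ are in $\mathsf{AC}^0$, and so are products in $\mathcal M$ by Lemma A.3. Hence every node has a circuit of size $n^{O(1)}$ and depth $O(L)$. ∎

**Proof of Lemma 4.** Fix $\nu$, $A_0$ and $j\ge1$; the case $j=0$ is trivial.

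*Step 1: Removing $A_0$.* Define $f(X)=(\nu(X[A']))_{A'\subseteq A_0}$. It has $c=O(1)$ output bits, each with a circuit of polynomial size and depth $o(\log n/\log\log n)$. Edits in distinct cells commute. So if $\nu$ is fully sensitive to $A_0\cup A_1$, then $f$ is fully sensitive to $A_1$. It suffices to bound the number $R(X)$ of sets of $j$ edits to which $f$ is fully sensitive at $X$.

*Step 2: Passing to a boolean cube.* Draw independent uniform instances $U^0,U^1$ and a uniform vector $\xi$ with one bit per cell. Let $U^\xi$ take each cell $\gamma$ from $U^{\xi_\gamma}$. Then $X=U^\xi$ and $X'=U^{\mathbf 1-\xi}$ are independent and uniform. For fixed $U^0,U^1$, the function $G(\xi)=f(U^\xi)$ has circuits obtained from those of $f$ by substituting constants and literals.

Let $W_i$ count the sets $J$ of $i$ cells such that $G$, on the subcube through $\xi$ with free coordinates $J$, depends on every coordinate in $J$. This condition says that $f$ is fully sensitive at $X$ to the edits $\{(\gamma,X'(\gamma)):\gamma\in J\}$. Therefore
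$$\mathbb E[W_j\mid X]=R(X)/\Lambda^j.\tag{4}$$

*Step 3: First moments.* Fix $U^0,U^1$ and a constant $i\ge1$. Let $\lambda=n^{o(1)}$ be given by Fact A.1 for the output bits of $G$, and put $\theta=2^{-i-1}/\lambda$. Form $\rho\sim\mathcal R_\theta$ by freeing each coordinate with probability $\theta$ and fixing the others according to $\xi$.

A set $J$ counted by $W_i$ is entirely free with probability $\theta^i$, and in that case $G|_\rho$ depends on every coordinate in $J$. If $V$ is the number of coordinates on which $G|_\rho$ depends, this gives $\theta^i\,\mathbb E W_i\le\mathbb E V^i$.

A decision tree of depth $h$ involves at most $2^h$ variables. Summing over the $c$ output bits and using convexity,
$$\mathbb E V^i\le c^i\sum_{h\ge0}2^{ih}(\theta\lambda)^h=2c^i.$$
Thus $\mathbb E W_i\le2c^i\theta^{-i}=n^{o(1)}$.

*Step 4: Higher moments.* Let $h$ be a constant. If $J_1,\dots,J_h$ are counted by $W_j$, then their union is counted by some $W_i$ with $1\le i\le jh$, because its subcube contains each of theirs. Each union arises from $O(1)$ tuples. By (4) and Jensen's inequality,
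$$\mathbb E\big[(R/\Lambda^j)^h\big]\le\mathbb E[W_j^h]\le O(1)\sum_{i=1}^{jh}\mathbb E W_i=n^{o(1)}.$$
Markov's inequality gives $\Pr[R>\Lambda^jn^{1/g}]\le n^{-h/g+o(1)}$. There are polynomially many triples $(\nu,A_0,j)$, so a sufficiently large $h$ completes the proof. ∎

**Proof of Lemma 5.** We count the candidates $u$ for which $(\nu,H)$ is active. By typicality, there are at most $\Lambda^{|H|}n^{1/g}$ possibilities for $\alpha_H(u)$. Its edits lie in different tables, so it determines $z_t$ and $a_t(u)$ for each $t\in H$. The remaining $z_t$ have $q^{\ell-|H|}$ possibilities.

Given all of $z$, the addresses provide at least $k$ values of the polynomial $\sum_i x_it^{i-1}$, and so determine $x$. Dividing by the number $n^kq^\ell$ of candidates bounds the probability by $2^{\varphi|H|}n^{1/g-k}$. By (3), this is $O(n^{1/2-k})$. ∎

**Proof of Lemma 6.** All labels are subsets of the root label. Identify the root label, preserving order, with $[m']$, where $m'\ge k+3g^3$.

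Suppose that some label $H$ admits $g$-element sets $Y\subseteq[m']\setminus H$ and $E\subseteq H$ with $Y<E$. Then $H$ is not the root label, and $(H,Y,E)$ is the required staircase.

Otherwise, for every label $H$ and every $h\le m'$, if $H$ misses at least $g$ elements of $[h]$, then it has fewer than $g$ elements above $h$. This has two consequences:

- (i) If $|H|\ge h$, then $H$ misses fewer than $g$ elements of $[h]$.
- (ii) If $|H|\le h-g$, then $H$ has fewer than $g$ elements above $h$.

Put $h_i=k+3gi$ for $0\le i\le g^2$. We construct nodes $\mu_{g^2},\dots,\mu_0$, each equal to or below the preceding one, such that the label of $\mu_i$ has at least $h_i$ elements. Let $\mu_{g^2}$ be the root.

Given $\mu_i$ with $i\ge1$, use (i) to choose an element $e_i\in(h_i-g,h_i]$ of its label. Walk down from $\mu_i$, always entering a child whose label contains $e_i$. Stop at the first label with fewer than $h_{i-1}$ elements. Such a label exists because leaf labels have fewer than $k\le h_{i-1}$ elements. Call it $H_i$, and let $\mu_{i-1}$ be the parent of its node.

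Since $|H_i|<h_i-3g$, (ii) shows that $H_i$ has fewer than $g$ elements above $h_i-2g$. In particular, we can choose $y_i\in(h_i-2g,h_i-g]\setminus H_i$.

We now have $y_1<e_1<\dots<y_{g^2}<e_{g^2}$ with $e_i\in H_i$ and $y_i\notin H_i$. Each $H_i$ contains at most $g-1$ of the $y_j$ with $j>i$, since these all exceed $h_i-2g$.

Repeatedly select the smallest remaining index $i$, and remove it together with all $j>i$ for which $y_j\in H_i$. A round removes at most $g$ indices, so we can select $g$ of them. The selected triples $(H_i,\{y_i\},\{e_i\})$ form a staircase of weight $g$. Each $H_i$ labels a child of $\mu_{i-1}$, and all the $\mu_i$ lie on one root-to-leaf path. ∎

**Proof of Lemma 7.** We describe each $u$ for which all the pairs are active. Put $J_0=\emptyset$ and
$$J_i=[\max E_i]\cup H_1\cup\dots\cup H_i.$$
The staircase conditions imply that $Y_i$ is disjoint from $J_{i-1}\cup H_i$.

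First specify $x$, in one of $n^k$ ways. Suppose inductively that the edits $\alpha_t(u)$ are known for $t\in J_{i-1}$. We recover them for $t\in J_i$ as follows.

1. Specify the edits indexed by $H_i\setminus J_{i-1}$. Typicality, applied to $\nu_i$ and the known set $A_0=\alpha_{H_i\cap J_{i-1}}(u)$, leaves at most $(n2^\varphi)^{|H_i\setminus J_{i-1}|}n^{1/g}$ possibilities.

2. Specify $z_t$ for each $t\in[\max E_i]\setminus(J_{i-1}\cup H_i\cup Y_i)$, in one of $n$ ways.

3. Now $z_t$ is known for every $t\in[\max E_i]\setminus Y_i$, and $a_e(u)$ is known for every $e\in E_i$. Since $Y_i<E_i$, subtracting the known terms in (1) yields $\sum_{y\in Y_i}z_y\,e^{k+y-1}$ for each $e\in E_i$. By Descartes' rule of signs, a nonzero real polynomial with at most $|Y_i|$ monomials has fewer than $|Y_i|=|E_i|$ positive roots. These sums therefore determine all $z_y$ with $y\in Y_i$.

All $z_t$ with $t\le\max E_i$ are now known, so (1) gives the corresponding addresses. Hence all edits indexed by $J_i$ are known. The number of choices made in this round is at most
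$$n^{|J_i\setminus J_{i-1}|-|Y_i|}\cdot2^{\varphi|J_i\setminus J_{i-1}|}\cdot n^{1/g}.$$

After round $r$, specify $z_t$ for each $t\notin J_r$. Since $r\le g$, the total number of descriptions is at most $n^k\cdot n^{\ell-g}\cdot2^{\varphi\ell}\cdot n$. Dividing by $n^{k+\ell}$ and using (3) gives $O(n^{k+2-g})$. ∎

For the next proofs, fix $X$ and $u$. Let $\mathrm{Rel}(\nu,H)$ be the set of $t\in H$ on which the function $I\mapsto\nu(X[\alpha_I(u)])$, defined on subsets $I\subseteq H$, depends. Write $\mathrm{Rel}(\nu)=\mathrm{Rel}(\nu,[\ell])$. The pair $(\nu,H)$ is active exactly when $\mathrm{Rel}(\nu,H)=H$. We use three properties.

- (R1) The pair $(\nu,\mathrm{Rel}(\nu,H))$ is active. Indeed, irrelevant indices can be deleted from $I$ without changing the value.
- (R2) $\mathrm{Rel}(\nu,H)\subseteq\mathrm{Rel}(\nu)$.
- (R3) If $\nu$ is not a source, then $\mathrm{Rel}(\nu,H)$ is contained in the union of the sets $\mathrm{Rel}(\mu,H)$ over its children $\mu$.

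**Lemma B.1.** *If $\nu$ computes $\mathrm{Chase}$ or $\mathrm{List}$, then $|\mathrm{Rel}(\nu)|\ge k$ with probability $1-o(1)$.*

*Proof.* Fix $u$ and a set $I$ with $|I|<k$. The tables of $X[\alpha_I(u)]$ are independent, and those outside $I$ are uniform. The chase from a fixed start reads one cell per table, at an address determined by the earlier tables. It therefore survives with probability at most $2^{-\varphi(\ell-k)}$. By (3), a witness exists with probability at most $n^k2^{-\varphi(\ell-k)}=O(n^{-3/4})$.

There are constantly many sets $I$. So with probability $1-o(1)$, all instances $X[\alpha_I(u)]$ with $|I|<k$ are negative. On the other hand, $\nu(X[\alpha_{\mathrm{Rel}(\nu)}(u)])=\nu(X[\alpha_{[\ell]}(u)])=1$. ∎

**Proof of Theorem 3.** By Lemma 4, $X$ is typical with probability $1-o(1)$. For typical $X$, each of the following holds with probability $1-o(1)$ over $u$.

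- **(A)** No stored node $\nu$ has $k\le|\mathrm{Rel}(\nu)|\le m$. This follows from (R1), Lemma 5, and a union bound over $O(n^{k-1})$ nodes and $O(1)$ sets.

- **(B)** No root-to-leaf path of any tree admits a staircase of weight $g$ with active pairs $(\nu_i,H_i)$ in which all $\nu_i$ are children of nodes on the path. There are $O(n^K)$ paths, $O(\log^g n)$ choices of nodes per path, and $O(1)$ staircases in $[\ell]$. By Lemma 7, the failure probability is $O(n^{K+k+2-g}\log^gn)=o(1)$.

Assume (A) and (B). We show, in topological order, that every stored node $\nu$ has $|\mathrm{Rel}(\nu)|<k$. A source has $|\mathrm{Rel}(\nu)|\le1<k$.

Suppose $\nu$ is the first stored node violating the claim. By (A), $|\mathrm{Rel}(\nu)|>m$. Label its tree from the top. The root gets $\mathrm{Rel}(\nu)$, and a child $\mu$ of a node labeled $H$ gets $\mathrm{Rel}(\mu,H)$.

By (R1), every node forms an active pair with its label. By (R3), every internal label is then the union of its children's labels. By (R2) and the choice of $\nu$, leaf labels have fewer than $k$ elements. Lemma 6 now produces a staircase that contradicts (B).

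Thus, with probability $1-o(1)$, the output node has fewer than $k$ relevant indices. By Lemma B.1, it does not compute $\mathrm{Chase}$ when $n$ is large. ∎

### B.2 Proof of Theorem 1

Choose an even $k$ with $k+4>\max\{2s,5s/\varepsilon\}$. Put $K=2k$ and define $\ell$ by (2). For input length $N$, let $n$ be the largest power of two with
$$n^{k+4}\le N^s.\tag{5}$$
For large $N$, an instance occupies $O(n\log n)\le N/2$ bits. Let $\mathcal L$ consist of the strings that begin with a positive instance of $\mathrm{Chase}$. Strings below a fixed sufficiently large length are rejected.

**Circuits.** Given $x$, the chase takes $\ell$ steps. A step computes (1), which is a sum of constantly many $O(\log n)$-bit numbers, and then selects one of $Cn$ cells. This takes constant depth and size $n\operatorname{polylog}n$. The OR over all $x$ has size $n^{k+1}\operatorname{polylog}n=o(n^{k+2})$, which is $O(N^s)$. Gates can be named by tuples of $O(\log N)$-bit numbers so that the wiring is described by comparisons, arithmetic and bit extraction. The family is therefore $\mathsf{FO}$-uniform.

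**Part (a).** Suppose $TD<N^{s-\varepsilon}$ for infinitely many $N$. Since $n^{k-1}=\Theta(N^{s-5s/(k+4)})$ and $\log n=\Theta(\log N)$, we have $LTD=O(n^{k-1})$ and $L=o(\log n/\log\log n)$ for these $N$. Fix all input bits outside the instance to $0$. Lemma 2 gives shallow networks for $\mathrm{Chase}$ with $O(n^{2k})$ nodes and $O(n^{k-1})$ stored nodes, for infinitely many $n$. This contradicts Theorem 3.

**Part (b).** We have $TD\ge n^{k+4}$. If $D<n^2$, then $T>n^{k+2}$, and the circuit simulation of Appendix A.3 applies with width $c\log N$ for a suitable $c$.

Otherwise, let $j\in\{0,\dots,k\}$ be largest with $n^{j+2}\le D$. Then $T\ge n^{k-j}$: this is trivial for $j=k$, and follows from $D<n^{j+3}$ for $j<k$. The transformer works in three stages.

1. Using a one-hot PE, the position of the $i$-th instance bit copies that bit into coordinate $i$ of a block of $O(n\log n)$ coordinates. A lookup with all names equal gives every position the whole instance.

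2. Each of $n^{k-j}$ positions receives a different tuple $(x_1,\dots,x_{k-j})$ in its PE. Its MLPs evaluate the chase circuits for all $n^j$ completions and take their OR. This uses $n^{j+1}\operatorname{polylog}n\le D$ coordinates.

3. A lookup collects the OR of these results at the last position.

The weights are projections and wiring matrices of uniform circuits. They and the PEs are computable in logarithmic space. ∎

### B.3 Proofs of the Square-Root Results

**Proof of Lemma 9.** Suppose the circuits compute $\mathrm{List}$. Replace each gate by a binary tree and declare all nodes stored. Each new node is an AND or OR of some of the original gate's inputs, so this is a shallow network with $O(n^{k-1})$ nodes.

By Lemmas 4 and 5 and (R1), with probability $1-o(1)$ no node has $k\le|\mathrm{Rel}(\nu)|\le m$. By Lemma B.1, with probability $1-o(1)$ some node has $|\mathrm{Rel}(\nu)|\ge k$. The first such node in topological order is not a source, so by (R3) it satisfies $|\mathrm{Rel}(\nu)|\le2k-2\le m$. This is a contradiction for large $n$. ∎

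**Proof of Lemma 10.** Split $x=(x',x'')$ with $x',x''\in\mathbb Z_n^{k/2}$. Since $q=1$, the address (1) splits into nonnegative parts as $a'_t(x')+a''_t(x'')$. Let $c(x',x'')\le\ell$ be the number of tables in which the addressed cell has zero flag. The instance is positive exactly when $c(x',x'')=\ell$ for some pair.

Choose $b\ge2$ such that $R=B/\eta=2^{2b}-1$ is at least $\ell$.

*Step 1: Layout.* The PEs designate the following positions, in this order.

- First come $R$ positions with value $-1$.
- Next comes a block for each $x''$, consisting of two halves. Each half has a *test position* $(t,a)$ for every $t\in[\ell]$ and $0\le a<Cn-a''_t(x'')$.
- Next come $R$ positions with value $+1$.
- Last comes one *query position* for each $x'$.

This is $O(n^{k/2+1})$ positions in total.

*Step 2: Loading the tests.* By one lookup, each test position computes the OR of the flag bits of cell $a+a''_t(x'')$ in table $t$. Let $\beta$ be the negation of this OR. The position's value is $-\beta$ in the first half of its block and $+\beta$ in the second. All positions not yet assigned a value have value $0$.

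*Step 3: Selecting the tests.* In the next layer, queries and keys have $\ell$ groups of coordinates. Query $x'$ encodes the name $a'_t(x')$ in group $t$, for every $t$, as in Lemma A.4. Test position $(t,a)$ encodes the key name $a$ in group $t$ and is zero in the other groups. All other keys and queries are zero.

Query $x'$ thus has score $-B$ at the test positions with $a\ne a'_t(x')$, and score $0$ everywhere else. It selects exactly $\ell$ tests in each half-block, and their bits $\beta$ sum to $c(x',x'')$.

At least $2R\ge2^b$ positions have score $0$, so the normalizer saturates at $B$. Since $1/B=\eta/(1-\eta^2)$ rounds to $\eta$, every position of score $0$ has weight $\eta$ and every other position has weight $0$. This holds for both attention types.

*Step 4: The running sum.* After the first $R$ designated positions, the sum is $-B$. Suppose it equals $-B+h\eta$ at the start of block $x''$, where $0\le h\le\ell$, and write $c=c(x',x'')$. The first half subtracts $\eta$ a total of $c$ times. By saturation, this leaves
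$$-B+\max\{h-c,0\}\,\eta.$$
The second half adds $\eta$ a total of $c$ times, leaving
$$-B+\max\{h,c\}\,\eta.$$
The final $R$ positive values add $B$. No positive overflow occurs because $\ell\eta\le B$. The attention output at query $x'$ is therefore $\eta\max_{x''}c(x',x'')$.

The MLP tests whether this is at least $\ell\eta$, and a last lookup takes the OR over the query positions. The width is $O(\log n)$, and all parameters and PEs are computable in logarithmic space. The designated positions may coincide with input positions, and additional idle positions do not affect the result. ∎

**Proof of Theorem 8.** Define the language as in Appendix B.2, with $\mathrm{List}$ in place of $\mathrm{Chase}$. It is an OR of $n^k$ conjunctions of $O(\log n)$ literals, so it has $\mathsf{FO}$-uniform circuits of size $O(N^s)$. Part (a) follows from Lemma 9, since $N^{s-\varepsilon}=O(n^{k-1})$. For part (b), Lemma 10 designates $O(n^{k/2+1})$ positions. By (5), this is at most $n^{k/2+2}\le N^{s/2}$ for large $N$. ∎

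### B.4 Proof of Theorem 11

**Containment.** The circuit simulation of Appendix A.3 gives $\pi\le\sigma$. Conversely, a transformer layer performs $O(T^2D+TD^2)$ scalar operations, and its sums and maxima have that many terms in total. A maximum over $\mathbb F$ has constant-depth circuits of linear size. By Lemma A.3, a constant-depth transformer therefore has constant-depth circuits of size $O((TD)^{2+\varepsilon})$ for every $\varepsilon>0$. With $D=O(\log N)$, this gives $\sigma\le2\pi$.

**Density.** Let $p,s$ be rational with $1\le p\le s\le2p$, and let $\varepsilon>0$. In the first half of the input, place the $\mathrm{Chase}$ instance of Theorem 1 for exponent $p$. In the second half, place the $\mathrm{List}$ instance of Theorem 8 for exponent $s$. Let $\mathcal L$ require both instances to be positive.

The language has $\mathsf{FO}$-uniform constant-depth circuits of size $O(N^p+N^s)=O(N^s)$. A transformer can simulate the $\mathrm{Chase}$ circuit and then run Lemma 10 in separate coordinates. This uses logarithmic width and $O(N+N^p+N^{s/2})=O(N^p)$ positions.

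The all-zero instance of either problem is positive. So fixing all bits outside one instance to $0$ leaves exactly that problem, and the proofs of Theorems 1(a) and 8(a) apply to $\mathcal L$. Hence
$$p-\varepsilon\le\pi(\mathcal L)\le p,\qquad s-\varepsilon\le\sigma(\mathcal L)\le s.$$
Rational pairs are dense in the stated region, which proves the theorem. ∎
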